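# The channels that polarize least under random permutations, for arbitrary finite input alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Şaşoğlu, Telatar and Arıkan polarized channels with $q$-ary inputs by a transformation that uses a uniformly random permutation, and bounded the Bhattacharyya parameter of the worse synthetic channel by $Z(W^-)\ge Z(W)$. For this transformation, the exact minimum of $Z(W^-)$ given $Z(W)$ is found for every $q$. It is attained by a $q$-ary symmetric channel up to an explicit noise level, and by one fixed symmetric channel with erasures beyond that level. As a consequence, the erasure channel, which maximizes $Z(W^-)$ for binary inputs, minimizes it in the limit of large $q$. Channels with errors and erasures are also shown to polarize least in terms of Gallager's function with uniform inputs, for all orders $\rho>0$ in the case of $W^-$ and for $0<\rho\le1$ in the case of $W^+$. In the same ranges, no one-to-one transformation of two inputs has a better one-step worst case than the random permutation, even if it is adapted to the channel.

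**Keywords:** Bhattacharyya parameter, channel polarization, extremes of information combining.

## I. One Step of Polarization

Polar codes were introduced in [1] for binary inputs and extended in [2] to all discrete memoryless channels. Both constructions repeat a single step, which turns two copies of a channel into a worse channel and a better one. We begin by recalling this step.

Let $W:\mathcal X\to\mathcal Y$ be a channel with finite alphabets, where $(\mathcal X,+)$ is a group of order $q\ge2$. Let $U_1,U_2$ be independent and uniform on $\mathcal X$. Let $\Pi$ be an independent, uniformly random permutation of $\mathcal X$, known to the receiver. The transformation of [2] sends

$$X_1=U_1+U_2,\qquad X_2=\Pi(U_2) \tag{1}$$

over two copies of $W$. This defines the channels

$$W^-:U_1\to(Y_1,Y_2,\Pi),\qquad W^+:U_2\to(Y_1,Y_2,U_1,\Pi).$$

Their quality is measured by the Bhattacharyya parameter

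$$Z(W)=\frac1{q(q-1)}\sum_{x\ne x'}\sum_y\sqrt{W(y|x)W(y|x')}.$$

**Lemma 1** ([2]). *Under (1), with $Z=Z(W)$,*

$$Z(W^+)=Z^2,\qquad Z\le Z(W^-)\le\min\{qZ,\ 2Z+(q-1)Z^2\}.$$

The lower bound does not guarantee that $W^-$ is strictly worse than $W$. For $q=2$ the exact range is known [1], [3]:

$$Z\sqrt{2-Z^2}\le Z(W^-)\le 2Z-Z^2. \tag{2}$$

The binary symmetric channel attains the left side and the erasure channel the right. The left inequality is used in the analysis of lossy source coding [3] and in bounds on the scaling exponent [4]. Alsan [5] showed that the same two channels are extremal for Gallager's function $E_0$. Related binary results for Rényi entropies are in [6].

For $q\ge3$, work on the extremes has concerned Shannon entropy and plain addition. Abelian groups of order $2^n$ are treated in [7]. For prime $q$, Guruswami and Velingker [8] prove a bound with an unoptimized constant that depends on $q$, and remark that no simple description of the extremal cases is known. Goldin and Burshtein [9] show that $q$-ary symmetric channels are critical points, but report that they are not always extremal. We know of no sharp counterpart of the left side of (2) for any $q\ge3$.

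This note shows that for the transformation (1) the least polarizing channels can be identified exactly, for every $q$. Section II does this for $Z$ and then for $E_0$. Section III shows that the resulting worst case cannot be improved by changing the transformation.

## II. Extremal $q$-ary Input Channels

Let $p$ denote the posterior distribution of a uniform input given the output of $W$. It is a random probability vector. For $\rho>0$ put $\beta=1+\rho$ and $\gamma=1/\beta$, and define

$$\|p\|_\gamma=\Big(\sum_x p(x)^\gamma\Big)^{1/\gamma},\qquad N(W)=E\|p\|_\gamma,\qquad Z_\rho(W)=\frac{N(W)-1}{q^\rho-1}.$$

Then $Z_\rho\in[0,1]$ and $Z_1=Z$. Gallager's function with uniform inputs is

$$E_0(\rho,W)=\rho\log q-\log N(W),$$

so statements about $Z_\rho$ are statements about $E_0$ with the order reversed.

Two families of probability vectors will be needed. For $0\le\lambda\le1$ write

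$$a=q-1,\qquad A=1+a\lambda,\qquad B=1-\lambda,\qquad s_\lambda=\tfrac1q(A,B,\dots,B).$$

We call $s_\lambda$ a *spike*. For $1\le k\le q$, the *flat* vector $\ell_k$ is uniform on $k$ letters. They correspond to two families of channels.

- The *errors-and-erasures channel* $V(\lambda,t)$ outputs an erasure with probability $1-t$. Otherwise it outputs its input with probability $\lambda$, and a uniformly random letter with probability $1-\lambda$. Up to the order of coordinates, its posterior is $s_\lambda$ with probability $t$ and $s_0$ otherwise. The case $t=1$ is the $q$-ary symmetric channel.
- A *list channel* draws a size $k$ from a fixed distribution and outputs a uniformly random $k$-set containing its input. Its posteriors are flat.

To describe $W^+$, let $P=p^\gamma/\sum_xp(x)^\gamma$, and let $\tilde E$ denote expectation after each output of $W$ is reweighted by $\|p\|_\gamma/N(W)$. A change of variables of this kind is used in the binary case in [6]. Since $\sum_xP(x)^\beta=1/\|p\|_\gamma$,

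$$\tilde E\sum_xP(x)^\beta=\frac1{N(W)}. \tag{3}$$

**Proposition 1.** *Fix any bijection $(u_1,u_2)\mapsto(x_1,x_2)$ of $\mathcal X^2$. Write $u_1=\varphi(x_1,x_2)$ and*

$$(p\circledast p')(u)=\sum_{\varphi(x_1,x_2)=u}p(x_1)p'(x_2).$$

*With primes denoting independent copies, the channels produced by this bijection satisfy*

$$N(W^-)=E\|p\circledast p'\|_\gamma,\qquad N(W^+)=N(W)^2\,\tilde E\sum_u(P\circledast P')(u)^\beta. \tag{4}$$

*For a random bijection known to the receiver, the right sides are averaged over the bijection.*

*Proof.* Given the two outputs, $(X_1,X_2)$ has law $p\otimes p'$, so $U_1$ has law $p\circledast p'$. Given also $U_1=u$, the value of $U_2$ indexes the pairs with $\varphi=u$. By homogeneity of $\|\cdot\|_\gamma$,

$$N(W^+)=E\sum_u\Big(\sum_{\varphi(x_1,x_2)=u}p(x_1)^\gamma p'(x_2)^\gamma\Big)^\beta .$$

Now substitute $p^\gamma=\|p\|_\gamma^\gamma P$. ∎

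Under (1), each set $\{\varphi=u\}$ is the graph of a uniformly random permutation. Hence, for any function $f$ and probability vectors $p,w$,

$$E_\Pi\sum_uf\big((p\circledast w)(u)\big)=q\,E_\Pi f\Big(\sum_ip_iw_{\Pi(i)}\Big). \tag{5}$$

Moreover, for every value of $\Pi$ and wherever the two spikes are placed,

$$s_\lambda\circledast s_\mu\ \text{ is a rearrangement of }\ s_{\lambda\mu}. \tag{6}$$

Indeed, $s_\lambda$ is a mixture of a point mass and the uniform distribution, with weights $\lambda$ and $1-\lambda$. Combining the uniform distribution with any vector gives the uniform distribution.

### A. Special case: The Bhattacharyya parameter

A direct calculation gives $Z(V(\lambda,t))=1-t\,d(\lambda)$, where

$$d(\lambda)=\frac1q\Big(\sqrt{1+(q-1)\lambda}-\sqrt{1-\lambda}\Big)^2.$$

This function increases from $0$ to $1$ on $[0,1]$. Let $\lambda_q\ge0$ be the solution of

$$\lambda_q^2+\lambda_q=\frac{q-2}{q-1}.$$

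**Theorem 1.** *Let $q\ge2$ and $0\le z<1$, and put $\lambda=\max\{\lambda_q,\ d^{-1}(1-z)\}$. Under (1),*

$$\min_{W:\,Z(W)=z}Z(W^-)=1-(1-z)^2\,\frac{d(\lambda^2)}{d(\lambda)^2}.$$

*The minimum is attained by $V(\lambda,t)$ with $t=(1-z)/d(\lambda)$.*

For $q=2$ we have $\lambda_q=0$, and this is the left side of (2). For $q\ge3$ there are two regimes. The symmetric channel is extremal for $z\le z_q:=1-d(\lambda_q)$. For larger $z$ the extra noise should consist of erasures, and the minimum is

$$1-\kappa_q(1-z)^2,\qquad \kappa_q:=d(\lambda_q^2)/d(\lambda_q)^2 .$$

| $q$ | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|
| $\lambda_q$ | 0.37 | 0.46 | 1/2 | $(\sqrt5-1)/2$ |
| $z_q$ | 0.91 | 0.84 | 0.79 | $(3-\sqrt5)/2$ |
| $\kappa_q$ | 1.57 | 1.43 | 1.36 | 1 |

The proof has two parts. We first replace each posterior by a spike, and then optimize over mixtures of spikes.

Spikes and flat vectors are the known extremes when two entropy-like sums over the coordinates of one vector are compared [10]. Spikes are also extremal for the contraction of relative entropy by a $q$-ary symmetric channel [11]. In (5), however, both vectors are arbitrary, and the functional is not a sum over coordinates. The next lemma covers this situation, for all the exponents we will need.

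**Lemma 2.** *Let $0<\alpha<2$, $\alpha\ne1$, and $f(t)=t^\alpha/(\alpha(\alpha-1))$. For probability vectors $p,w$ put*

$$S(p)=\sum_if(p_i),\qquad \Phi(p,w)=E f\Big(\sum_ip_iw_{\Pi(i)}\Big).$$

*Given $p$, choose $\lambda$ with $S(s_\lambda)=S(p)$. Choose also a random integer $K$, supported on two consecutive values, with $E\,S(\ell_K)=S(p)$. Then, for every $w$,*

$$E\,\Phi(\ell_K,w)\le\Phi(p,w)\le\Phi(s_\lambda,w).$$

*Proof.* Since $f''(t)=t^{\alpha-2}$, the function $S$ is strictly convex and symmetric. So $\lambda$ and the law of $K$ exist and are unique. By continuity we may assume that $w$ is strictly positive and not constant. Write $\omega_i=w_{\Pi(i)}$ and $\Phi=\Phi(\cdot,w)$.

*Two coordinates.* For $p_i>p_j>0$ define

$$R_{ij}=\frac{\partial_i\Phi-\partial_j\Phi}{f'(p_i)-f'(p_j)}.$$

Write $p_i=m(1+\delta)$ and $p_j=m(1-\delta)$, and put

$$\Delta=\omega_i-\omega_j,\qquad M=\omega_i+\omega_j+\frac1m\sum_{l\ne i,j}p_l\omega_l .$$Then $\sum_lp_l\omega_l=m(M+\delta\Delta)$ and $|\Delta|<M$. Exchanging $\omega_i$ and $\omega_j$ preserves the law of $\omega$, fixes $M$, and changes the sign of $\Delta$. Therefore

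$$\partial_i\Phi-\partial_j\Phi=\tfrac12E\,\Delta\big[f'(m(M+\delta\Delta))-f'(m(M-\delta\Delta))\big].$$

Writing both differences of $f'$ as integrals of $f''$, we obtain

$$R_{ij}=\frac12E\left[\Delta^2\,\frac{\int_{-1}^1(M+s\delta\Delta)^{\alpha-2}\,ds}{J(\delta)}\right],\qquad J(\delta)=\int_{-1}^1(1+s\delta)^{\alpha-2}\,ds. \tag{7}$$

The fraction in (7) is strictly decreasing in $M$, because $\alpha<2$.

It is also nonincreasing in $\delta$ when $M$ and $\Delta$ are held fixed. To see this, write it as $M^{\alpha-2}J(c\delta)/J(\delta)$ with $c=|\Delta|/M<1$. The function $J$ is even, and it is log-convex as an integral of log-convex functions. Hence $(\log J)'$ is nonnegative and nondecreasing on $[0,1)$, which gives $c(\log J)'(c\delta)\le(\log J)'(\delta)$.

*Three coordinates.* We claim that

$$0<p_1<p_2<p_3\quad\Longrightarrow\quad R_{31}<R_{32}. \tag{8}$$

In the expression for $R_{32}$, exchange the names of $\omega_1$ and $\omega_2$. Both expectations then have $\Delta=\omega_3-\omega_1$. With $C=\sum_{l>3}p_l\omega_l$, the values of $M$ are

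$$\omega_1+\omega_3+\frac{2(p_2\omega_2+C)}{p_1+p_3}\ \text{ for }R_{31},\qquad \omega_1+\omega_3+\frac{2(p_1\omega_2+C)}{p_2+p_3}\ \text{ for }R_{32}.$$

The first is strictly larger. The pair $(3,1)$ also has the larger $\delta$. Since $\Delta\ne0$ with positive probability, (8) follows from (7).

Now vary three coordinates $p_1\le p_2\le p_3$, keeping fixed their sum $\sigma$, the value $c=\sum_{i\le3}f(p_i)$, and all other coordinates. A triple with $p_1=t$ exists, and is then unique, exactly when

$$f(t)+2f\big(\tfrac{\sigma-t}2\big)\le c\le 2f(t)+f(\sigma-2t),\qquad 0\le t\le\sigma/3 .$$

Both bounds decrease strictly in $t$, so the admissible values form an interval $[t_0,t_1]$. At $t_1$ we have $p_1=p_2$. At $t_0$ we have $p_1=0$ or $p_2=p_3$.

In the interior of the interval, $0<p_1<p_2<p_3$, and the two constraints give

$$\big(f'(p_3)-f'(p_1)\big)\,dp_1+\big(f'(p_3)-f'(p_2)\big)\,dp_2=0 .$$

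Consequently, by (8),

$$\frac{d\Phi}{dt}=(R_{32}-R_{31})\big(f'(p_3)-f'(p_1)\big)>0 .$$

*All coordinates.* Consider $\Phi$ on the compact set of probability vectors with a given value of $S$. At a maximizer, the two smallest of any three coordinates must be equal. Thus the maximizer is a rearranged spike, which proves the upper bound.

At a minimizer, the two largest of any three positive coordinates must be equal. Up to order, the minimizer therefore has the form

$$\Big(\underbrace{\tfrac{1-t}k,\dots,\tfrac{1-t}k}_{k},\ t,\ 0,\dots,0\Big),\qquad 1\le k<q,\quad 0\le t\le\tfrac1{k+1}.$$

(For $q=2$, every vector has both of these forms.) As $t$ increases, this vector moves from $\ell_k$ to $\ell_{k+1}$. Along the way $S$ decreases strictly, and $d\Phi/dS=R_{1,k+1}$. For this pair of coordinates $\delta$ decreases, and

$$M=\omega_1+\omega_{k+1}+(1+\delta)\sum_{l=2}^k\omega_l$$

does not increase. By (7), $R_{1,k+1}$ is nondecreasing in $t$. Hence $\Phi$ is a concave function of $S$ along the path and lies above its chord. This is the lower bound. ∎

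For the second part, call a continuous function *unimodal* if it increases strictly up to some point, its mode, and decreases strictly afterwards. Either part may be empty. Call a function *valley-shaped* if its negative is unimodal.

**Lemma 3.** *Let $D$ be continuous on $[0,1]$ and smooth on $[0,1)$, with $D(0)=D'(0)=0$ and $D''>0$. Suppose that*

$$\chi(\lambda)=\lambda D'''(\lambda)/D''(\lambda)$$

*is valley-shaped on $(0,1)$. Then $D(\lambda^2)/D(\lambda)^2$ is unimodal, with mode $\lambda^*$, say. If $\Lambda,\Lambda'$ are i.i.d. in $[0,1]$ and $E\,D(\Lambda)=\bar D>0$, then*

$$E\,D(\Lambda\Lambda')\le \bar D^2\,\frac{D(\lambda^2)}{D(\lambda)^2},\qquad\text{where }\lambda=\max\{\lambda^*,D^{-1}(\bar D)\}.$$

*Equality holds when $\Lambda$ equals $\lambda$ with probability $\bar D/D(\lambda)$ and equals $0$ otherwise.*

We defer the proof to the Appendix.

*Proof of Theorem 1.* The first step works for any $\rho>0$. Define $\Lambda$ by $\|s_\Lambda\|_\gamma=\|p\|_\gamma$, and define $\Lambda'$ from $p'$ in the same way. For fixed $p,p'$,

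$$\begin{aligned}
E_\Pi\|p\circledast p'\|_\gamma
&\ge\Big(E_\Pi\sum_u(p\circledast p')(u)^\gamma\Big)^{1/\gamma}\\
&\ge\Big(E_\Pi\sum_u(s_\Lambda\circledast s_{\Lambda'})(u)^\gamma\Big)^{1/\gamma}
=\|s_{\Lambda\Lambda'}\|_\gamma .
\end{aligned}$$

The first line is Jensen's inequality. The second uses (5) and Lemma 2 with $\alpha=\gamma$, once for each argument of the symmetric function $\Phi$. Here $f$ is a negative multiple of $t^\gamma$. The equality is (6). By (4),

$$N(W)=E\|s_\Lambda\|_\gamma,\qquad N(W^-)\ge E\|s_{\Lambda\Lambda'}\|_\gamma, \tag{9}$$

with equality for errors-and-erasures channels.

For $\rho=1$, (9) reads

$$1-Z(W)=E\,d(\Lambda),\qquad 1-Z(W^-)\le E\,d(\Lambda\Lambda').$$

From $qd=A+B-2\sqrt{AB}$, together with $\lambda A'=A-1$ and $\lambda B'=B-1$, we find $d(0)=d'(0)=0$ and

$$\frac{\lambda d'}{d}=1+\frac1{\sqrt{AB}},\qquad d''=\frac q{2(AB)^{3/2}},\qquad \frac{\lambda d'''}{d''}=\frac32\Big(\frac1A+\frac1B-2\Big). \tag{10}$$

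The last function is strictly convex, so Lemma 3 applies with $D=d$.

It remains to locate the mode. By the first identity in (10), the derivative of $d(\lambda^2)/d(\lambda)^2$ has the sign of

$$(AB)(\lambda)-(AB)(\lambda^2)=(\lambda-\lambda^2)\big[q-2-(q-1)(\lambda+\lambda^2)\big].$$

Hence $\lambda^*=\lambda_q$. ∎

### B. Other orders of Gallager's function

Given $\tau\in[0,1]$, consider the channels $V(\lambda,1)$ with $\lambda\ge\tau$, together with the channels $V(\tau,t)$ with $0\le t\le1$. We call this the *family with threshold $\tau$*. Along it, $Z_\rho$ takes every value in $[0,1]$.

**Theorem 2.** *Fix $q\ge2$ and $\rho>0$, and use the transformation (1). Among all channels with a given value of $Z_\rho(W)$:*

1. *$Z_\rho(W^-)$ is minimized by a member of the family with threshold $\tau^-$, where $\tau^-$ depends only on $q$ and $\rho$.*
2. *If $\rho<1$, then $Z_\rho(W^+)$ is maximized by a member of the family with threshold $\tau^+$, where $\tau^+$ depends only on $q$ and $\rho$.*
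3. *If $\rho<1$, then $Z_\rho(W^+)$ is minimized by a list channel.*

At $\rho=1$ the last two statements hold trivially, since $Z(W^+)=Z(W)^2$. The proof needs one further calculation, which is carried out in the Appendix.

**Proposition 2.** *The hypotheses of Lemma 3 hold for*

$$D^-(\lambda)=q^\rho-\|s_\lambda\|_\gamma\quad(\rho>0)\qquad\text{and}\qquad D^+(\lambda)=\sum_xs_\lambda(x)^\beta-q^{-\rho}\quad(0<\rho<1).$$

*Proof of Theorem 2.* The value $Z_\rho(W)=1$ means that all posteriors are uniform, and this case is trivial. Otherwise, statement 1 follows from (9) and Lemma 3 with $D=D^-$.

For the other two, (3) and (4) reduce the problem to finding the extremes of

$$\tilde E\,E_\Pi\sum_u(P\circledast P')(u)^\beta\qquad\text{subject to}\qquad\tilde E\sum_xP(x)^\beta=1/N, \tag{11}$$

where $N$ is the prescribed value of $N(W)$.

Every finitely supported, permutation-invariant law of $P$ that meets this constraint comes from a channel. Indeed, reweight the law by $N\sum_xP(x)^\beta$ and put $p=P^\beta/\sum_xP(x)^\beta$. The resulting law of $p$ has uniform mean, so it is the posterior law of a channel, and $E\|p\|_\gamma=N$. This correspondence fixes flat vectors. It maps spikes to spikes and preserves the order of their parameters.

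Apply Lemma 2 with $\alpha=\beta\in(1,2)$ to $P$ and then to $P'$, using (5). Its lower bound shows that replacing each vector by a mixture of flat vectors preserves the constraint and does not increase the objective in (11). List channels with a given $Z_\rho$ form a compact set, so statement 3 follows.

Its upper bound shows that replacing each vector by a spike $s_\Lambda$ preserves the constraint and does not decrease the objective. By (6), we are left to maximize $\tilde E\,D^+(\Lambda\Lambda')$ given $\tilde E\,D^+(\Lambda)$. Lemma 3 now gives statement 2. ∎

## III. Complementary Remarks

### A. Optimality of the random permutation

By a *transformation of two inputs* we mean any random bijection of $\mathcal X^2$ that is independent of the inputs and the noise and is known to the receiver. Its law may depend on the channel.

**Theorem 3.** *Fix $q\ge2$ and $z\in[0,1]$. Among all transformations of two inputs, (1) maximizes*

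$$\inf\{Z_\rho(W^-):Z_\rho(W)=z\}\qquad\text{for every }\rho>0,$$

*and minimizes*

$$\sup\{Z_\rho(W^+):Z_\rho(W)=z\}\qquad\text{for every }0<\rho\le1.$$

*Proof.* By Theorem 2 and Lemma 1, both extremes for (1) are attained by errors-and-erasures channels. It suffices to show that no fixed bijection does better than (1) on such a channel.

Let $F$ be either of the convex symmetric functions $-\|p\|_\gamma$ and $\sum_xp(x)^\beta$. Place spikes $s_\lambda,s_\mu$ at independent uniform positions $y_1,y_2$. An erasure counts as $s_0$ at a uniform position. By (4) and (6), we need only prove

$$E\,F(s_\lambda\circledast s_\mu)\ge F(s_{\lambda\mu}). \tag{12}$$

The expected mass of $s_\lambda\circledast s_\mu$ at the letter $\varphi(y_1,y_2)$ is

$$\lambda\mu+\lambda(1-\mu)c_1+(1-\lambda)\mu c_2+(1-\lambda)(1-\mu)c_3 .$$

Here $c_1,c_2,c_3$ are the probabilities that $\varphi(y_1,y_2)$ is unchanged when $y_2$, $y_1$, or both are drawn afresh. Each is the probability that two conditionally i.i.d. letters agree, so each is at least $1/q$. The expected mass is therefore at least $(1+a\lambda\mu)/q$.

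Move this letter to the first coordinate and permute the other coordinates at random. The value of $F$ is unchanged, and the mean of the resulting vector is $s_\nu$ for some $\nu\ge\lambda\mu$. Jensen's inequality and the monotonicity of $F(s_\nu)$ in $\nu$ give (12). ∎

### B. Comparison with the erasure channel

For $\mathbf s\in\{+,-\}^n$, let $W^{\mathbf s}$ be the channel obtained from $n$ applications of (1). Let $\varepsilon_{\mathbf s}(z)$ be obtained from $z$ by applying $z\mapsto z^2$ for each $+$ and $z\mapsto2z-z^2$ for each $-$.

An erasure channel with erasure probability $z$ has $Z(W^{\mathbf s})=\varepsilon_{\mathbf s}(z)$, whatever $q$ is. For binary inputs, (2) shows that this is the *largest* value possible when $Z(W)=z$. The second statement below shows that, for fixed $\mathbf s$ and $q\to\infty$, it is asymptotically the *smallest*.

**Proposition 3.** *Let $Z(W)=z$, and use (1) at every step.*

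1. *For every $q\ge2$, we have $Z(W^-)\ge z\sqrt{2-z^2}$ and $Z(W^{\mathbf s})^2\ge\varepsilon_{\mathbf s}(z^2)$.*
2. *For every $q\ge3$, we have $Z(W^{\mathbf s})\ge\varepsilon_{\mathbf s}(z)-(2^n-1)(\kappa_q-1)$, where $\kappa_q=1+O(q^{-1/2})$.*

The Appendix derives both statements from Theorem 1. By the first, the binary lower bound in (2) holds unchanged on every alphabet.

### C. The role of the permutation

The values of $Z_\rho(W^\pm)$ are averages over $\Pi$. Each of our one-step bounds is therefore met, for a given channel, by some fixed permutation. As in [2], this permutation can be chosen when the code is constructed.

The permutation cannot simply be dropped, even for prime $q$. Take modulo-$q$ addition with $q\ge3$, and additive noise with law $(1+\epsilon\cos(2\pi x/q))/q$. Without $\Pi$, the channel $W^-$ is equivalent to one of the same form with $\epsilon^2/2$ in place of $\epsilon$. Since $1-Z(W)\sim q\epsilon^2/(8(q-1))$ as $\epsilon\to0$,

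$$\frac{1-Z(W^-)}{(1-Z(W))^2}\longrightarrow\frac{2(q-1)}q .$$

For large $q$, this exceeds the value $\kappa_q$ allowed by Theorem 1.

### D. The upper bound on $Z(W^-)$

Consider the list channel with fixed size $k$, for which $Z=(k-1)/(q-1)$. Let $n_u$ count the pairs in the product of the two lists with $\varphi=u$. Under (1),

$$\sum_un_u=k^2,\qquad E\sum_un_u^2=k^2+\frac{k^2(k-1)^2}{q-1}.$$

Hölder's inequality gives $(\sum n_u)^3\le(\sum\sqrt{n_u})^2\sum n_u^2$, so $\|p\circledast p'\|_{1/2}\ge k^4/\sum n_u^2$. By Jensen's inequality,

$$Z(W^-)\ge\frac{2Z+(q-2)Z^2}{1+(q-1)Z^2}.$$

Thus the upper bound $2Z+(q-1)Z^2$ of Lemma 1 is attained within a factor $1-o(1)$ when $2\le k=o(\sqrt q)$.

We have not determined the exact maximum of $Z(W^-)$, or the extremes of $Z_\rho(W^+)$ for $\rho>1$. We also leave open whether Theorem 1 holds for the random field multipliers of [2], since the proof of Lemma 2 uses invariance under transpositions.

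## Appendix

### A. Proof of Lemma 3

We will use the following observation.

(∗) Let $\psi$ be valley-shaped on $(0,1)$, and let $b(\lambda)\in(0,\lambda)$ be continuous and strictly increasing. Then $\psi(b(\lambda))-\psi(\lambda)$ is first positive and then negative, with at most one zero. Either part may be empty.

Indeed, let $v$ be the minimum point of $\psi$. The difference is positive for $\lambda\le v$, negative once $b(\lambda)\ge v$, and strictly decreasing in between.

*1) The function $e(\lambda)=\lambda D'(\lambda)/D(\lambda)$ is valley-shaped.* For a constant $c$, the function $F=\lambda D'-cD$ satisfies

$$F(0)=F'(0)=0,\qquad F''=D''\,(\chi+2-c).$$

Suppose $F$ had signs $-,+,-$ at three increasing points. By the mean value theorem, $F'$ and then $F''$ would show the same pattern, which the shape of $\chi$ excludes. Nor can $F$ vanish on an interval, since $F''$ does not. So $e$ is quasi-convex and nowhere locally constant, and hence valley-shaped. Let $v\in[0,1]$ be its minimum point.

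*2) One variable at a time.* Put

$$r(\lambda,\mu)=\frac{D(\lambda\mu)}{D(\lambda)D(\mu)},\qquad\text{so that}\qquad\frac{\partial\log r}{\partial\log\lambda}=e(\lambda\mu)-e(\lambda).$$

Since $D''(0)>0$, the function $r$ extends to a positive, continuous, symmetric function on $[0,1]^2$.

By (∗), $r(\lambda,\lambda)$ is unimodal, which is the first claim of the lemma. Likewise, for $0<\mu<1$ the function $r(\cdot,\mu)$ is unimodal, with mode $m(\mu)\ge v$. The function $m$ is continuous because the maximizer is unique. It is also nonincreasing: if $e(\lambda\mu)<e(\lambda)$ and $\mu<\mu'<1$, the valley shape gives $e(\lambda\mu')<e(\lambda)$.

We next show that the slope

$$h_\mu(\lambda)=\frac{\mu D'(\lambda\mu)}{D'(\lambda)}\quad\text{is decreasing for }\lambda>m(\mu). \tag{13}$$

By (∗) applied to $\chi$, the ratio $\mu^2D''(\lambda\mu)/D''(\lambda)$ is unimodal. The function $\mu D'(\lambda\mu)-cD'(\lambda)$ vanishes at $0$. So, as in step 1, it can neither have the sign pattern $+,-,+$ nor vanish on an interval. Thus $h_\mu$ is unimodal.

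Now $D(\lambda\mu)/D(\lambda)$ is the average of $h_\mu$ over $(0,\lambda)$ with respect to $dD$. For $\lambda>m(\mu)$ this average has negative derivative, so $h_\mu(\lambda)$ is below it. Then $h_\mu$ is larger at some earlier point, and $\lambda$ lies beyond the mode of $h_\mu$. This proves (13).

*3) A separately concave majorant.* Define

$$g(\lambda,\mu)=D(\lambda)D(\mu)\max_{\lambda'\ge\lambda,\ \mu'\ge\mu}r(\lambda',\mu')\ \ge\ D(\lambda\mu).$$

A majorant of this form appears in [9], where its separate concavity is observed numerically for mutual information and $q=3$. We prove that our $g$ is concave as a function of $D(\lambda)$ for each fixed $\mu$. For $\mu\in\{0,1\}$ it is linear, so let $0<\mu<1$.

For $0<\lambda<1$ put $n(\lambda)=\max\{\mu,m(\lambda)\}$ and

$$\bar r(\lambda)=\max_{\mu'\ge\mu}r(\lambda,\mu')=r(\lambda,n(\lambda)).$$

The function $\bar r$ is nondecreasing on $[0,v]$, since every $r(\cdot,\mu')$ is.

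On $(v,1)$ the maximizer $n(\lambda)$ is unique and $\partial r/\partial\lambda$ is continuous. We may therefore differentiate $\bar r$ with the maximizer held fixed. With the continuous function $\theta(\lambda)=e(\lambda n(\lambda))/e(\lambda)$, this gives

$$\frac{d\log\bar r}{d\log D}=\theta-1,\qquad\frac{d(D\bar r)}{dD}=\bar r\,\theta .$$

Because $m$ is nonincreasing, $(v,1)$ splits into two consecutive intervals, either of which may be empty.

- On the first, $n=m(\lambda)>\mu$. Here $m(\lambda)\le v/\lambda<1$, so the maximizer is interior and $e(\lambda n)=e(n)$. Thus $\theta=e(m(\lambda))/e(\lambda)$. This is decreasing, because $m\ge v$ is nonincreasing and $e$ increases on $(v,1)$.
- On the second, $n=\mu$. Here $\theta<1$ exactly when $\lambda>m(\mu)$, and $\bar r\theta=h_\mu/D(\mu)$.

It follows that $\{\lambda\in(v,1):\theta(\lambda)<1\}$ is an interval $(\lambda_1,1)$, where we take $\lambda_1=1$ if the set is empty. The function $\bar r$ is nondecreasing before $\lambda_1$ and decreasing after it.

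After $\lambda_1$ the slope $\bar r\theta$ is decreasing as well. On the first interval it is a product of positive decreasing functions, and on the second we use (13). It is also at most $\bar r(\lambda_1)$. Hence

$$g(\lambda,\mu)=D(\mu)\,D(\lambda)\,\bar r(\max\{\lambda,\lambda_1\})$$

is concave in $D(\lambda)$.

*4) Conclusion.* The function $g$ is symmetric, so two applications of Jensen's inequality give

$$E\,D(\Lambda\Lambda')\le g(\lambda_0,\lambda_0)=\bar D^2\max_{[\lambda_0,1]^2}r,\qquad\lambda_0=D^{-1}(\bar D).$$

In this maximum we may take both arguments to be at least $v$. On that range $\log D$ is convex in $\log\lambda$, so $D(\lambda)D(\mu)\ge D(\sqrt{\lambda\mu})^2$. Therefore

$$r(\lambda,\mu)\le r(\sqrt{\lambda\mu},\sqrt{\lambda\mu}).$$

The maximum thus lies on the diagonal, and by unimodality it is attained at $\max\{\lambda^*,\lambda_0\}$. The stated case of equality is checked by substitution. ∎

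### B. Proof of Proposition 2

Both functions vanish at $0$ together with their first derivatives. Suppose a continuous function on $(0,1)$ tends to $+\infty$ at $1$ and takes each value at most twice. Then it is valley-shaped, because a rise followed by a fall would make it take some value three times. We verify these two properties for $\chi$.

Put $\xi=A/B$, which increases from $1$ to $\infty$ with $\lambda$. Since $A+aB=q$, we have $1/B=(\xi+a)/q$. We will use Descartes' rule for real exponents: a nonzero sum $\sum c_j\xi^{t_j}$ with $t_1<t_2<\cdots$ has no more positive zeros than the sequence $(c_j)$ has sign changes.

*1) The function $D^-$.* Differentiation gives

$$(D^-)''=(1-\gamma)\,aq\,(AB)^{\gamma-2}(A^\gamma+aB^\gamma)^{1/\gamma-2}>0.$$

Using $\lambda A'=A-1$ and $\lambda B'=B-1$, we obtain

$$\chi+3=(2-\gamma)\Big(\frac1A+\frac1B\Big)+(2\gamma-1)\frac{A^{\gamma-1}+aB^{\gamma-1}}{A^\gamma+aB^\gamma}.$$

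In terms of $\xi$,

$$q(\chi+3)=\frac{(\xi+a)\big[(2-\gamma)(\xi^\gamma+a\xi^{-1})+(1+\gamma)(\xi^{\gamma-1}+a)\big]}{\xi^\gamma+a}.$$

This tends to infinity with $\xi$. Set it equal to a constant and clear the denominator. The resulting equation has the exponents

$$-1<\gamma-1<0<\gamma<1<1+\gamma .$$

The first two and the last two coefficients are positive. There are thus at most two sign changes, and at most two solutions.

*2) The function $D^+$.* Here $(D^+)''$ is a positive multiple of $aA^{\beta-2}+B^{\beta-2}$, and

$$q\Big(1+\frac{\chi}{2-\beta}\Big)=\frac{(\xi+a)(a\xi^{\beta-3}+1)}{a\xi^{\beta-2}+1}.$$

This tends to infinity with $\xi$. It equals a constant $c$ exactly when

$$a^2\xi^{\beta-3}+a(1-c)\xi^{\beta-2}+(a-c)+\xi=0 .$$

The exponents are in increasing order, since $\beta<2$. The outer coefficients are positive, so again there are at most two solutions. ∎

### C. Proof of Proposition 3

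*1) The bound for all $q$.* First consider symmetric channels, and put $k(\lambda)=1-(1-d(\lambda))^2$. For these channels the claimed one-step inequality is $k(\lambda^2)\le k(\lambda)^2$. Since $k(1)=1$, it is enough to show that $\log k$ is concave in $\log\lambda$.

Let $x=\sqrt{A/B}$, which increases with $\lambda$, and let $y=x+1$ and $b=q-2$. Then $d=(x-1)^2/(x^2+a)$, and (10) gives

$$\frac{\lambda k'}k=\frac{2\,y(y+b)(2x+b)}{q\,x\,(y^2+2b)}.$$

The logarithmic derivative of the right side with respect to $x$ is

$$\frac{b\,(4y-y^2+2b)}{y(y+b)(y^2+2b)}-\frac b{x(2x+b)} .$$

As $4y-y^2\le4$, this is nonpositive provided that $(4+2b)\,x(2x+b)\le y(y+b)(y^2+2b)$. Expanded in powers of $b$, that inequality reads

$$8x^2+4xy\,b+2x\,b^2\le y^4+(y^3+2y^2)\,b+2y\,b^2 .$$

It holds term by term, because $y^2\ge4x$.

To include erasures, define

$$c(1-z)=\big(1-z\sqrt{2-z^2}\big)^{1/2}=\frac{\sqrt{2-z^2}-z}{\sqrt2}.$$

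The function $c$ is concave with $c(0)=0$, and we have just shown that $\sqrt{d(\lambda^2)}\le c(d(\lambda))$. Hence

$$t\sqrt{d(\lambda^2)}\le t\,c(d(\lambda))\le c(t\,d(\lambda)),$$

which is the claim for $V(\lambda,t)$. Theorem 1 extends it to all channels.

Thus $Z^2$ is squared by a $+$ step, and is mapped to at least $2Z^2-Z^4$ by a $-$ step. Both maps are increasing, so the bound on $Z(W^{\mathbf s})^2$ follows by induction.

*2) The bound for large $q$.* The constant $\kappa_q$ is the maximum of $d(\lambda^2)/d(\lambda)^2$, and so is at least $1$. Theorem 1 therefore gives

$$Z(W^-)\ge1-\kappa_q(1-z)^2\ge2z-z^2-(\kappa_q-1).$$

The maps $z^2$ and $2z-z^2$ are increasing and 2-Lipschitz on $[0,1]$. Each step therefore at most doubles the deficit and adds $\kappa_q-1$ to it, which yields the stated bound.

Finally, $d(\lambda)=\lambda+O(q^{-1/2})$ uniformly in $\lambda$, and $\lambda_q\ge\lambda_3>0$. Hence $\kappa_q=1+O(q^{-1/2})$. ∎
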